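# A Lyapunov Stability Approach for Uniqueness and Convergence of Bard–Schweitzer Mean Value Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bard–Schweitzer algorithm has been a standard approximate solver for closed queueing networks since 1979, but its theory has lagged behind its use. For several customer classes with finite populations, it has remained open whether its equations have a unique solution and whether the iteration converges. This paper answers both questions affirmatively. The algorithm is a leave-one-out form of the Bayesian expectation-maximization algorithm, and the Kullback–Leibler divergence between distributions of the missing data is a global Lyapunov function for it. With $N$ customers, every iteration multiplies this function by at most $1-1/N$. Hence $O(N\log(N/\varepsilon))$ iterations give relative accuracy $\varepsilon$ from any start, whatever the service demands and the numbers of classes and stations. The order $1/N$ of the rate is optimal. The analysis also covers multi-server approximations, sequential updates and perturbed demands. Finally, for product-form networks with $M$ single-server queues, the root-mean-square relative error of the computed throughputs is at most $\sqrt{2M/N}$, which is also of optimal order.

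## 1. Introduction

Mean value analysis (Reiser and Lavenberg, 1980) computes the throughputs and mean queue lengths of a closed product-form network exactly, at a cost exponential in the number of classes. Bard (1979) and Schweitzer (1979) replaced its recursion over populations by a fixed-point iteration. Schweitzer's version, called the Bard–Schweitzer algorithm, became the textbook form of approximate mean value analysis (AMVA) (Lazowska et al., 1984). It is also the basis of many refinements (Chandy and Neuse, 1982; Zahorjan et al., 1988; Wang and Sevcik, 2000; Casale et al., 2015).

The single-class algorithm was analyzed by Eager and Sevcik (1984). The closest earlier work is that of Pattipati, Kostreva and Teele (1990). They proved existence, uniqueness and convergence for a wide family of single-class networks. For several classes they proved existence of a solution. They also proved uniqueness of the throughputs in the limit where every class population tends to infinity, and convergence of convex-programming methods for the limiting equations. To my knowledge, uniqueness for general finite multiclass populations and convergence of the original iteration have both remained open.

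The approach taken here comes from Romero, Das, Chen and Pequito (2020), who study maximum a posteriori expectation-maximization (MAP-EM) as a discrete-time dynamical system. They describe it through a Kullback–Leibler (KL) divergence between conditional distributions of the complete data, and obtain linear rates from inequalities of the form $V\circ F\le\mu V$. They also observe numerically that an informative prior speeds up convergence. Their Lyapunov function is the gap in log-posterior, which is unavailable for AMVA because Schweitzer's correction moves the fixed point away from the posterior mode. The divergence itself turns out to work instead, and the prior supplies the contraction factor.

Divergences to a solution have been used in related settings. They give convergence of EM for mixture weights (Csiszár and Tusnády, 1984; Vardi et al., 1985), and they appear in large-population limits of queueing networks (Walton, 2009; Anselmi et al., 2013). Those results do not treat the leave-one-out iteration.

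Relative to Pattipati et al. (1990), this paper needs neither a single class nor a population limit, and it treats the iteration that is actually run (Theorem 7). It adds a convergence rate of optimal order (Theorem 8), guarantees for sequential and perturbed updates (Theorems 9 and 10), and a bound on the approximation error that is uniform in the demands (Theorem 11).

## 2. Background: Bard–Schweitzer Algorithm

Consider a closed network with finitely many classes, indexed by $r,s$, and finitely many stations, indexed by $k,l$. Class $r$ has $N_r$ customers, and $N\triangleq\sum_rN_r$. Its mean service demand per cycle at station $k$ is $D_{rk}$.

**Assumption 1.** Each $N_r$ is a real number with $N_r\ge1$. The demands are nonnegative, and each class has at least one positive demand.

The algorithm maintains estimates $Q_{rk}$ of the mean number of class-$r$ customers at station $k$. With $Q_k\triangleq\sum_rQ_{rk}$, one iteration computes

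$$
b_{rk}=Q_k-\frac{Q_{rk}}{N_r},\qquad W_{rk}=D_{rk}\,\psi_k(b_{rk}),\qquad X_r=\frac{N_r}{\sum_lW_{rl}},\qquad Q^+_{rk}=X_rW_{rk}. \tag{1}
$$

Here $b_{rk}$ estimates the queue found by an arriving customer, $W_{rk}$ is a residence time, and $X_r$ is a throughput. In the original algorithm, $\psi_k(b)=1+b$ at a *single-server* station and $\psi_k(b)=1$ at a *delay* station. More general functions are admitted in Section 3. From now on, AMVA means iteration (1).

A network will be called *classical* if it has integer populations, only these two kinds of station, and the product-form stationary distribution of Baskett et al. (1975). Its exact throughputs and mean queue lengths are written $\bar X_r$ and $\bar Q_k$.

### 2.1 A Bayesian and Information-Theoretic Perspective

In a classical network, let $\mathcal S$ be the set of single-server stations, and let $Z_r$ be the total demand of class $r$ at delay stations. For $\lambda\in(0,\infty)^{\mathcal S}$, put

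$$
L_r(\lambda)\triangleq Z_r+\sum_{k\in\mathcal S}D_{rk}\lambda_k .
$$

The following is a form of the integral representation of McKenna and Mitra (1982). Appendix A recalls its derivation.

**Proposition 1.** *In a classical network, let $\lambda$ have density proportional to $\prod_rL_r(\lambda)^{N_r}\prod_{k\in\mathcal S}e^{-\lambda_k}$. Then*

$$
\bar X_r=N_r\,\mathbb E[1/L_r(\lambda)],\qquad 1+\bar Q_k=\mathbb E[\lambda_k]\quad(k\in\mathcal S).
$$

Each customer can thus be read as an observation with likelihood $L_r(\lambda)$, whose missing datum is the station it occupies. Give the $\lambda_k$ independent priors $\lambda_ke^{-\lambda_k}$. The E-step of MAP-EM then assigns a class-$r$ customer to $k\in\mathcal S$ with probability $D_{rk}\lambda_k/L_r(\lambda)$, and the M-step sets $\lambda_k=1+Q_k$. This is (1) with $b_{rk}$ replaced by $Q_k$, which is Bard's variant.

Schweitzer's term $-Q_{rk}/N_r$ removes a customer's own contribution before that customer is reassigned. In both variants, the $1$ in $1+b$ is the pseudo-count of the prior. To measure its effect, define

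$$
I(a,b)\triangleq a\log\frac ab-a+b\qquad(a,b\ge0),
$$

with $I(0,b)=b$, and $I(a,0)=\infty$ for $a>0$. This function is nonnegative and homogeneous of degree one. For probability vectors, $\mathcal D_{\rm KL}(q\|p)=\sum_kI(q_k,p_k)$. The log-sum inequality states that, for $n_s\ge 0$,

$$
I\Big(\sum_sn_sa_s,\sum_sn_sb_s\Big)\le\sum_sn_sI(a_s,b_s). \tag{2}
$$

**Lemma 2.** *Let $\mu\triangleq1-1/N$. For $a,b\in[0,N-1]$,*

$$
I(1+a,1+b)\le\mu\,I(a,b).
$$

Lemmas 2–5 are proved in Appendix B.

## 3. The Dynamical Systems Approach

Take as state the fractions $p_{rk}\triangleq Q_{rk}/N_r$. The state space $\Theta$ consists of the arrays $p$ whose rows $p_r$ are probability vectors, with $p_{rk}=0$ whenever $D_{rk}=0$. Let $\Theta^\circ$ be the subset on which $p_{rk}>0$ whenever $D_{rk}>0$.

Put $n_{rs}\triangleq N_s$ for $s\ne r$, and $n_{rr}\triangleq N_r-1$. By Assumption 1 these numbers are nonnegative, so

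$$
b_{rk}(p)=\sum_sn_{rs}\,p_{sk}\in[0,N-1].
$$

AMVA is the system

$$
p^{t+1}=F(p^t),\qquad F_{rk}(p)\triangleq\frac{D_{rk}\,\psi_k(b_{rk}(p))}{\sum_lD_{rl}\,\psi_l(b_{rl}(p))}. \tag{3}
$$

Any nonnegative initial guess for $Q$ enters this state space after one step. The stations are required to satisfy the following condition.

**Assumption 2.** Each $\psi_k:[0,\infty)\to(0,\infty)$ is nondecreasing, and $\psi_k(b)/(1+b)$ is nonincreasing.

In words, a longer queue neither speeds up an individual customer nor lowers the total service rate of the station. Single-server and delay stations qualify. So do the $c$-server approximations $\psi(b)=\max\{1,(1+b)/c\}$ and $\psi(b)=1+b/c$. Assumptions 1 and 2 are in force from here on.

### 3.1 Equilibria of AMVA

The equilibria of (3) are the nonnegative solutions of the Bard–Schweitzer equations. Their existence follows from the usual fixed-point argument.

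**Lemma 3.** *For $a,b\ge0$, the ratio $\psi_k(b)/\psi_k(a)$ lies between $1$ and $(1+b)/(1+a)$. The map $F$ is continuous, sends $\Theta$ into $\Theta^\circ$, and has a fixed point.*

Fix one equilibrium $p^\star$, not yet known to be unique. A star marks the quantities in (1) evaluated at $p^\star$. Define

$$
u_{rk}\triangleq\frac{p^\star_{rk}}{1+b^\star_{rk}},\qquad U_k^\star\triangleq\sum_rN_ru_{rk}.
$$

At a single-server station, $U^\star_k=\sum_rX^\star_rD_{rk}$ is the utilization predicted by AMVA.

**Lemma 4.** *At every station, $U_k^\star\le\min\{1,Q_k^\star\}$.*

This capacity constraint will prevent a station from amplifying the errors that it passes from one customer to the others.

### 3.2 Lyapunov Stability

The candidate Lyapunov function is

$$
V(p)\triangleq\sum_rN_r\,\mathcal D_{\rm KL}(p_r^\star\|p_r)=\sum_{r,k}N_r\,I(p^\star_{rk},p_{rk}). \tag{4}
$$

For integer populations, $V$ is the divergence between the distributions of the missing data when customers are placed independently according to $p^\star$ and to $p$. It corresponds to the divergence $d(\theta,\hat\theta^\star)$ of Romero et al. (2020). It is finite and continuous on $\Theta^\circ$, and vanishes only at $p^\star$.

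The next lemma shows that $V$ controls the total queue-length error

$$
E(p)\triangleq\sum_{r,k}|Q_{rk}-Q^\star_{rk}|,
$$

and that a single step bounds $V$ independently of the demands.

**Lemma 5.** *For every $p\in\Theta$ and all $r,k$,*

$$
E(p)\le\sqrt{2NV(p)},\qquad |b_{rk}(p)-b^\star_{rk}|\le\tfrac12E(p),\qquad \mathcal D_{\rm KL}(p_r^\star\|F_r(p))\le2\log N .
$$

Consequently, the inequality $V\circ F\le\mu V$ on $\Theta^\circ$ would make $p^\star$ Lyapunov stable and exponentially attractive on all of $\Theta$.

## 4. Main Results: Convergence of AMVA

The convergence results all rest on one estimate for the update of a single class.

**Proposition 6.** *For every $p\in\Theta^\circ$ and every class $r$,*

$$
\mathcal D_{\rm KL}(p_r^\star\|F_r(p))\le\mu\sum_ku_{rk}\sum_sn_{rs}\,I(p^\star_{sk},p_{sk}). \tag{5}
$$

**Proof.** Write $b_{rk}=b_{rk}(p)$ and $f_k=\psi_k(b_{rk})/\psi_k(b^\star_{rk})$. Since $p^\star$ is a fixed point,

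$$
F_{rk}(p)=\frac{p^\star_{rk}f_k}{\sum_lp^\star_{rl}f_l}. \tag{6}
$$

Using $\log x\le x-1$ gives

$$
\mathcal D_{\rm KL}(p_r^\star\|F_r(p))=\log\sum_kp^\star_{rk}f_k-\sum_kp^\star_{rk}\log f_k\le\sum_kp^\star_{rk}\,I(1,f_k).
$$

The function $I(1,\cdot)$ decreases on $(0,1]$ and increases on $[1,\infty)$. By Lemma 3 and homogeneity,

$$
p^\star_{rk}\,I(1,f_k)\le p^\star_{rk}\,I\Big(1,\frac{1+b_{rk}}{1+b^\star_{rk}}\Big)=u_{rk}\,I(1+b^\star_{rk},1+b_{rk}).
$$

Finally, Lemma 2 and (2) give

$$
I(1+b^\star_{rk},1+b_{rk})\le\mu\,I(b^\star_{rk},b_{rk})\le\mu\sum_sn_{rs}\,I(p^\star_{sk},p_{sk}).\qquad\blacksquare
$$

### 4.1 Uniqueness and Global Convergence of AMVA

**Theorem 7 (Global convergence).** *Under Assumptions 1 and 2, AMVA has exactly one equilibrium $p^\star$. It is Lyapunov stable, every trajectory converges to it, and*

$$
V(F(p))\le\Big(1-\frac1N\Big)V(p)\qquad(p\in\Theta^\circ). \tag{7}
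$$

**Proof.** Since $n_{rs}\le N_s$, Lemma 4 gives

$$
\sum_{r,s,k}N_ru_{rk}\,n_{rs}\,I(p^\star_{sk},p_{sk})\le\sum_kU_k^\star\sum_sN_s\,I(p^\star_{sk},p_{sk})\le V(p). \tag{8}
$$

Multiplying (5) by $N_r$ and summing over $r$ proves (7). Any equilibrium $\tilde p$ lies in $\Theta^\circ$, so $V(\tilde p)\le\mu V(\tilde p)<\infty$. This forces $V(\tilde p)=0$, that is, $\tilde p=p^\star$.

Every trajectory is in $\Theta^\circ$ after one step, so (7) and Lemma 5 give $E(p^t)\to0$. Stability follows from $E(p^t)\le\sqrt{2NV(p^0)}$ and the continuity of $V$ at $p^\star$. $\blacksquare$

### 4.2 Linear Convergence of AMVA

The decay of $V$ bounds the relative error of every output, however small that output is.

**Theorem 8 (Linear convergence of the outputs).** *Let $p^0\in\Theta$ and $t\ge1$. Let $W^t$, $X^t$ and $Q^{t+1}$ be computed from $p^t$ by (1), and put $\varepsilon_t\triangleq N\sqrt{\log N}\,\mu^{(t-1)/2}$. Whenever $D_{rk}>0$,*

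$$
\Big|\log\frac{W^t_{rk}}{W^\star_{rk}}\Big|\le\varepsilon_t,\qquad\Big|\log\frac{X^t_r}{X^\star_r}\Big|\le\varepsilon_t,\qquad\Big|\log\frac{Q^{t+1}_{rk}}{Q^\star_{rk}}\Big|\le2\varepsilon_t .
$$

*In particular, all three are at most $\varepsilon\in(0,1)$ once $t\ge1+2N\log(2N^2/\varepsilon)$.*

**Proof.** Lemma 5 and (7) give $V(p^t)\le2N\mu^{t-1}\log N$, and therefore $|b_{rk}(p^t)-b_{rk}^\star|\le\varepsilon_t$. By Lemma 3,

$$
|\log\psi_k(b)-\log\psi_k(a)|\le|\log(1+b)-\log(1+a)|\le|b-a|.
$$

This proves the first bound. The other two follow from $X_r=N_r/\sum_lW_{rl}$ and $Q^+_{rk}=X_rW_{rk}$. The last claim uses $\mu\le e^{-1/N}$ and $\sqrt{\log N}\le N$. $\blacksquare$

Implementations may also update the classes one after another. In *sequential AMVA*, a sweep replaces $p_r$ by $F_r(p)$ for $r=1,2,\dots$ in turn, always using the most recent rows. Proposition 6 leads to a modified Lyapunov function for this scheme.

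**Theorem 9 (Sequential updates).** *From any $p^0\in\Theta$, the state of sequential AMVA after $t\ge1$ sweeps satisfies $V(p^t)\le2N^2\mu^{t-1}\log N$. In particular, $p^t\to p^\star$.*

**Proof.** Split the left side of (8) as $A(p)+B(p)$, where $A$ collects the terms with $s<r$ and $B$ those with $s\ge r$. Thus $A,B\ge0$ and $A+B\le V$.

Suppose a sweep takes $p\in\Theta^\circ$ to $p'$. Class $r$ reads $p'_s$ for $s<r$ and $p_s$ for $s\ge r$. Applying (5) at each intermediate state and summing with weights $N_r$ gives

$$
V(p')\le\mu A(p')+\mu B(p).
$$

Set $\tilde V\triangleq V-\mu A$. Then $V/N\le\tilde V\le V$, and

$$
\tilde V(p')\le\mu B(p)\le\mu\big(V(p)-A(p)\big)\le\mu\tilde V(p).
$$

After the first sweep, $p^1\in\Theta^\circ$ and $V(p^1)\le2N\log N$ by Lemma 5. The bound follows. $\blacksquare$

These results also have a consequence in Bayesian inference. With $N_r=1$ and $\psi_k(b)=\alpha_k+b$, system (3) is the zeroth-order collapsed variational Bayes update (CVB0) of Asuncion et al. (2009), for a mixture with known components and a Dirichlet$(\alpha)$ prior on its weights. Assumption 2 holds when all $\alpha_k\ge1$. In that case CVB0 has a unique fixed point, and both its parallel and sequential forms converge to it linearly.

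### 4.3 Robustness and Accuracy of AMVA

When AMVA is embedded in a larger model, its demands may change between iterations. The Lyapunov inequality tolerates such changes, and the same estimate certifies the usual stopping test. Put $v(p)\triangleq\sqrt{2V(p)/N}$, so that $E(p)/N\le v(p)$ by Lemma 5.

**Theorem 10 (Perturbations and stopping).** *Let $p\in\Theta^\circ$. Let $p'$ result from one step with demands $D_{rk}e^{\eta_{rk}}$, where $|\eta_{rk}|\le\delta$. Then*

$$
v(p')\le\sqrt\mu\;v(p)+\delta . \tag{9}
$$

*Moreover, if an unperturbed step from $p$ satisfies $|\log(Q^+_{rk}/Q_{rk})|\le\delta$ whenever $D_{rk}>0$, then $E(p)/N\le2N\delta$.*

**Proof.** Write $q=F(p)$ and $d_r=\mathcal D_{\rm KL}(p^\star_r\|q_r)$. Since $p'_{rk}\propto q_{rk}e^{\eta_{rk}}$, Hoeffding's lemma and Pinsker's inequality give

$$
\begin{aligned}
\mathcal D_{\rm KL}(p_r^\star\|p'_r)&=d_r+\log\sum_kq_{rk}e^{\eta_{rk}}-\sum_kp^\star_{rk}\eta_{rk}\\
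&\le d_r+\sum_k(q_{rk}-p^\star_{rk})\eta_{rk}+\frac{\delta^2}2\;\le\;\frac12\big(\sqrt{2d_r}+\delta\big)^2 .
\end{aligned}
$$

Minkowski's inequality with weights $N_r/N$ yields $v(p')\le v(q)+\delta$. Now (7) gives (9).

For the second claim, choose $\eta_{rk}=\log(p_{rk}/q_{rk})$ where $D_{rk}>0$. Then $p'=p$, so $v(p)\le\delta/(1-\sqrt\mu)\le2N\delta$. $\blacksquare$

By (9), perturbations that tend to zero do not affect the limit.

It remains to compare that limit with the network being modeled. Lemma 4 and Proposition 1 show that the approximate and exact solutions obey the same three constraints.

**Theorem 11 (Accuracy).** *In a classical network with $M$ single-server stations, let $\bar U_k=\sum_r\bar X_rD_{rk}$ be the exact utilizations. Then*

$$
\sum_rN_r\,\frac{(X_r^\star-\bar X_r)^2}{X_r^\star\,\bar X_r}\;\le\;2\sum_{k\in\mathcal S}U_k^\star\,\bar U_k\;\le\;2\min\{M,N\}. \tag{10}
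$$

**Proof.** All sums over $k$ run over $\mathcal S$. Both $(X^\star,Q^\star,U^\star)$ and $(\bar X,\bar Q,\bar U)$ satisfy

$$
\frac{N_r}{X_r}\le Z_r+\sum_kD_{rk}(1+Q_k),\qquad\sum_rX_rZ_r+\sum_kQ_k=N,\qquad U_k\le\min\{1,Q_k\}. \tag{11}
$$

For AMVA, these follow from (1), from $b^\star_{rk}\le Q^\star_k$, and from Lemma 4. For the exact solution, the first is Jensen's inequality $1/\mathbb E[1/L_r]\le\mathbb E[L_r]$ in Proposition 1. The second is Little's law. The third holds because $\bar U_k$ is the probability that station $k$ is nonempty.

Multiply the first inequality for AMVA by $\bar X_r$ and sum over $r$. This gives

$$
\sum_rN_r\frac{\bar X_r}{X_r^\star}\le N+\sum_k\big[\bar U_k(1+Q_k^\star)-\bar Q_k\big].
$$

Add the same inequality with the two solutions exchanged, and subtract $2N$. The left side of (10) is then at most

$$
\sum_k\big[\bar U_k+U^\star_k-Q^\star_k(1-\bar U_k)-\bar Q_k(1-U_k^\star)\big].
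$$

By the third constraint in (11), this is at most $2\sum_kU^\star_k\bar U_k$. Finally, $\bar U_k\le1$ and $\sum_kU_k^\star\le\min\{M,N\}$. $\blacksquare$

Thus the relative error $|X_r^\star-\bar X_r|/\sqrt{X_r^\star\bar X_r}$ has root mean square at most $\sqrt{2M/N}$ over the customers. For an individual class it is at most $\sqrt{2M/N_r}$.

### 4.4 Sharpness of the Results

Four explicit examples, worked out in Appendix C, show how far these statements can be improved.

1. With one class and two identical servers, the error contracts by exactly $(N-1)/(N+1)$ per step. For $N\ge2$ and $\varepsilon\le1/N$, the worst-case iteration count is therefore $\Theta(N\log(1/\varepsilon))$.
2. Neither half of Assumption 2 can be dropped. For $\psi(b)=(1+b)^\gamma$, uniqueness can fail for every $\gamma>1$, and convergence can fail for every $\gamma<-1$.
3. For every $M$, the left side of (10) can approach $(1-\sqrt{2/\pi})^2M$ as the populations grow.
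4. The throughput of a single class can be wrong by a factor of order $\sqrt M$. No constant-factor guarantee holds for every class separately.

## 5. Conclusion and Next Steps

The Bard–Schweitzer equations have a unique solution in every multiclass network satisfying Assumptions 1 and 2, and the undamped iteration finds it at a linear rate bounded in terms of the population alone. Two facts drive the proof. The arriving customer's own service acts as a prior and contracts the divergence, and utilizations of at most one keep the stations from undoing that contraction.

Some questions remain. The upper and lower bounds on the worst-case convergence factor are $\sqrt{1-1/N}$ and $(N-1)/(N+1)$, whose distances from $1$ differ by a factor of about four. The argument does not cover first-come-first-served stations with class-dependent service times, the Linearizer corrections of Chandy and Neuse (1982), or CVB0 with $\alpha_k<1$. Each of these would need a replacement for Lemma 4.

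## Appendix A. Proof of Proposition 1

Let $m_{rk}$ count the class-$r$ customers at $k\in\mathcal S$, let $m_k=\sum_rm_{rk}$, and let $m_{r0}$ count those at delay stations. The product-form stationary distribution is

$$
\frac1{G(\mathbf N)}\prod_r\frac{Z_r^{m_{r0}}}{m_{r0}!}\prod_{k\in\mathcal S}\Big(m_k!\prod_r\frac{D_{rk}^{m_{rk}}}{m_{rk}!}\Big),
$$

where $\mathbf N=(N_r)$. The throughputs are $\bar X_r=G(\mathbf N-\mathbf e_r)/G(\mathbf N)$ (Baskett et al., 1975; Reiser and Lavenberg, 1980).

Substitute $m_k!=\int_0^\infty\lambda_k^{m_k}e^{-\lambda_k}\,\mathrm d\lambda_k$ and sum over states with the multinomial theorem. This gives

$$
G(\mathbf N)=\frac1{\prod_rN_r!}\int\prod_rL_r(\lambda)^{N_r}\,e^{-\sum_k\lambda_k}\,\mathrm d\lambda ,
$$

and the formula for $\bar X_r$ follows. An extra factor $\lambda_k$ in the integrand replaces $m_k!$ by $(m_k+1)!$ in every term. Hence $\mathbb E[\lambda_k]=1+\bar Q_k$. $\blacksquare$

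## Appendix B. Proofs of Lemmas 2–5

**Lemma 2.** If $N=1$, then $a=b=0$ and both sides vanish. Otherwise, let $J$ be the interval with endpoints $a$ and $b$. Direct integration gives

$$
I(a,b)=\int_J\frac{|x-a|}{x}\,\mathrm dx,\qquad I(1+a,1+b)=\int_J\frac{|x-a|}{1+x}\,\mathrm dx .
$$

The ratio of the second integrand to the first is $x/(1+x)$, which is at most $(N-1)/N$ on $J$. $\blacksquare$

**Lemma 3.** For $b\ge a$, Assumption 2 gives $1\le\psi_k(b)/\psi_k(a)\le(1+b)/(1+a)$. For $b\le a$ both inequalities reverse. It follows that each $\psi_k$ is continuous. The denominators in (3) are positive, so $F$ is continuous and takes values in $\Theta^\circ$. Since $\Theta$ is nonempty, compact and convex, Brouwer's theorem gives a fixed point. $\blacksquare$

**Lemma 4.** We have $b^\star_{rk}\ge0$ and $1+b^\star_{rk}=Q^\star_k+(1-p^\star_{rk})\ge Q^\star_k$. Therefore

$$
U^\star_k\le\frac{\sum_rN_rp^\star_{rk}}{\max\{1,Q^\star_k\}}=\min\{1,Q^\star_k\}.\qquad\blacksquare
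$$

**Lemma 5.** Pinsker's inequality and the Cauchy–Schwarz inequality give

$$
E(p)=\sum_rN_r\|p_r-p_r^\star\|_1\le\sum_rN_r\sqrt{2\mathcal D_{\rm KL}(p^\star_r\|p_r)}\le\sqrt{2NV(p)} .
$$

Two probability vectors differ in each coordinate by at most half their $\ell_1$ distance. Together with $0\le n_{rs}\le N_s$, this proves the second bound.

For the third, note that (6) holds for every $p\in\Theta$. Since $b_{rk},b^\star_{rk}\in[0,N-1]$, Lemma 3 gives $f_k\in[1/N,N]$. Hence $p^\star_{rk}\le N^2F_{rk}(p)$, and the bound follows. $\blacksquare$

## Appendix C. Illustrative Examples

**Example 1 (the rate).** Take one class with $N\ge2$ customers and two single-server stations with equal demands. The fraction $x$ at the first station evolves by

$$
x^+=\frac{1+(N-1)x}{N+1},\qquad\text{so}\qquad x^+-\frac12=\frac{N-1}{N+1}\Big(x-\frac12\Big).
$$

From $x^0=0$, we have $|\log(2x^t)|\ge1-2x^t=\big(\frac{N-1}{N+1}\big)^t$. Reducing this to $\varepsilon$ takes at least $\frac{N-1}2\log(1/\varepsilon)$ steps.

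**Example 2 (the assumption on stations).** In the same network, take $\psi(b)=(1+b)^\gamma$ at both stations. The scalar map $F$ fixes $1/2$, with derivative $\gamma(N-1)/(N+1)$ there.

If $\gamma>1$ and $N$ is large, this derivative exceeds $1$. Since $F(0)>0$ and $F(1)<1$, there is another fixed point on each side of $1/2$.

If $\gamma<-1$ and $N$ is large, then $F$ is strictly decreasing and its only fixed point $1/2$ is repelling. A trajectory could converge only by landing exactly on $1/2$. Since $F$ is injective, no trajectory with $x^0\ne1/2$ converges.

**Example 3 (the order of the error).** Take $M$ classes with $n$ customers each. Every class has delay demand $Z_r=n$ and its own server with demand $1$, so the classes do not interact.

For each class, the equilibrium equations are $Q=n(1-X)$ and $Q=X(1+Q-Q/n)$. They give $n(1-X)^2=X^2$, so $X^\star=\sqrt n/(1+\sqrt n)$. The exact idle probability of a server is

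$$
1-\bar X=\frac{n^n/n!}{\sum_{j=0}^nn^j/j!}\sim\sqrt{\frac2{\pi n}},
$$

by Stirling's formula and the central limit theorem. The left side of (10) therefore tends to $(1-\sqrt{2/\pi})^2M$ as $n\to\infty$.

**Example 4 (an individual class).** Take single-server stations $0,1,\dots,m$ and no delay station. Each class $r=1,\dots,m$ has $n$ customers, with demand $1/m$ at station $0$ and demand $1$ at station $r$. Class $0$ has one customer, whose only demand is $1$ at station $0$.

By uniqueness and symmetry, the fractions $p^\star_{r0}$ for $r\ge1$ share a value $q$. The equilibrium equation is

$$
q\,\big(1+(n-1)(1-q)\big)=\frac{1-q}m\,\big(2+(mn-1)q\big).
$$

It simplifies to $mq^2=(1-q)(2-q)$. Thus $q$ does not depend on $n$, $q\le\sqrt{2/m}$, and $1/X^\star_0=1+mnq$.

For the exact throughput, put $y=\lambda_0/m$ in Proposition 1 and integrate out $\lambda_1,\dots,\lambda_m$. The density of $y$ is proportional to $y\,h_n(y)^m$, where $h_n(y)$ is the probability that a Gamma$(n+1,1)$ variable exceeds $y$. Hence

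$$
\frac1{\bar X_0}=m\,\frac{\int_0^\infty y\,h_n(y)^m\,\mathrm dy}{\int_0^\infty h_n(y)^m\,\mathrm dy}.
$$

As $n\to\infty$, $h_n(nz)$ tends to $1$ for $z<1$ and to $0$ for $z>1$. Markov's inequality for the third moment gives $h_n(nz)\le\min\{1,24/z^3\}$. By dominated convergence, $1/\bar X_0\sim mn/2$, and so

$$
\lim_{n\to\infty}\frac{X_0^\star}{\bar X_0}=\frac1{2q}\ge\sqrt{\frac m8}.
$$
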